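# Exact Pareto Sets under Correlated and Discrete Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ackermann, Newman, Röglin, and Vöcking showed how to turn a pseudopolynomial algorithm for a bicriteria problem into one that finds the Pareto set of a perturbed instance with probability $1-p$. Their running time is polynomial in $1/p$, and every coefficient needs its own independent, continuous noise. We strengthen this theorem for binary minimization problems with $m$ variables, an efficient feasibility test, a constant number $D\ge2$ of linear criteria, and coefficients in $[0,1]$. Given a pseudopolynomial algorithm for the Pareto curve, we compute the exact Pareto set without error and in expected polynomial time under much weaker noise. One random number per variable, added to all criteria simultaneously, is enough. If this number is uniform on $K$ equally spaced values spanning at least an inverse-polynomial range, then $K=\Omega(m/\log m)$ is sufficient and, in general, necessary. We also characterize the linear correlations between criteria under which uniform noise makes the expected size of every Pareto curve polynomial. Finally, the reduction preserves exponents. For $\alpha\ge D-1$, and up to an arbitrarily small loss in the exponent, Las Vegas time $W^\alpha$ for integers up to $W$ is equivalent to smoothed Las Vegas time $\phi^\alpha$ for densities up to $\phi$, where factors polynomial in the input length are suppressed.

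*Key words:* Multicriteria Optimization, Pareto Curve, Smoothed Analysis, Isolation Lemma, Decision Making

## 1 Introduction

This paper is about combinatorial problems, such as Spanning Tree, Shortest Path, and Perfect Matching, in which several criteria are to be minimized at once. One solution *dominates* another if it is no worse in any criterion and better in some. The undominated solutions are *Pareto optimal*, and their value vectors form the *Pareto curve*. A *reduced Pareto set* contains one solution for each point of this curve.

A decision maker usually combines the criteria by a non-decreasing function $f$. A reduced Pareto set contains a minimizer of every such $f$, so computing it serves all decision makers at once. In the worst case, however, it has exponential size. Smoothed analysis [19] asks what happens when an adversarial instance is slightly perturbed at random.

The usual model perturbs all coefficients independently and continuously. This is a strong requirement. If the travel time and the fuel consumption of a road are both derived from its measured length, then their errors come from a single random number, and that number has finite precision. We ask how much randomness is needed to compute the Pareto set efficiently, and how the running time depends on the strength of the noise.

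### 1.1 Previous Work

Let $m$ be the number of variables and $\phi$ an upper bound on the densities of the coefficients. Beier and Vöcking [4] proved that bicriteria problems have polynomially many Pareto optima in expectation, and Beier, Röglin, and Vöcking [3] improved the bound to $O(m^2\phi)$. Röglin and Teng [18] gave a polynomial bound for any constant number $d$ of perturbed criteria together with one arbitrary criterion. Moitra and O'Donnell [13] improved it to $O(m^{2d}\phi^{d(d+1)/2})$, and Brunsch and Röglin [8] to $O(m^{2d}\phi^d)$ for quasiconcave densities. In all these results the perturbed coefficients are independent and continuous. See [17] for a survey.

A small Pareto set is not necessarily easy to find. Ackermann, Newman, Röglin, and Vöcking [1, Theorem 6 and Corollary 7] proved the algorithmic result that we improve. For two independently perturbed criteria, they round all coefficients to $b$ bits, where $2^b=\Theta(m^9\phi^3/p^5)$, and call a pseudopolynomial algorithm. With probability at least $1-p$ no Pareto optimum is lost. Thus a subroutine whose running time grows like $W^\alpha$ in the largest integer $W$ leads to a running time that grows like $\phi^{3\alpha}$.

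Beier and Vöcking [5] showed that polynomial smoothed complexity of binary optimization problems is equivalent to randomized pseudopolynomial solvability. Röglin and Teng [18] strengthened this to expected running time. These equivalences hold up to polynomial changes in the running time. Bläser and Manthey [7] proved a related result for binary decision problems in a discrete model. For a single objective, the isolation lemma [14] makes the optimum unique using discrete noise, and Friedlander [10] bounds its stability under Gaussian noise with a nonsingular covariance matrix.

### 1.2 Our Results

We consider a constant number $D$ of criteria, of which at most one is unperturbed. The perturbed criteria are linear, with coefficients in $[0,1]$. We assume an efficient feasibility test and a subroutine that computes the Pareto curve in time pseudopolynomial in the perturbed coefficients.

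Our main result is Theorem 3. It gives a deterministic reduction to this subroutine that is correct on every input. The bound on its expected running time needs only one assumption on the noise: given everything else, the coefficient vector of a variable is unlikely to lie in a thin band along any fixed monotone surface. The theorem has three consequences.

- **Discrete noise shared by all criteria.** Suppose that each variable receives one random number, uniform on $K$ equally spaced values in a range of at least inverse-polynomial length, and that this number is added to all its coefficients. The expected running time is then $\exp(2m/K)$ times a polynomial. Some instances have at least $2^{m/(2K)}$ Pareto points in expectation. Hence the threshold for polynomial time is $K=\Theta(m/\log m)$ (Theorem 11).

- **Linearly correlated noise.** Suppose that the noise of each variable is a fixed linear image of a uniformly random point in a small cube. The expected size of the Pareto curve is polynomial for all instances if and only if no positive combination of two or more criteria is free of noise (Theorem 12).

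- **No loss in the exponent.** A subroutine with exponent $\alpha\ge D-1$ in $W$ gives an expected running time with exponent $\alpha+\eta$ in $\phi$, for every fixed $\eta>0$. For Las Vegas algorithms the converse holds as well (Theorems 8 and 9). For bicriteria Spanning Tree we obtain $\phi^{2+\eta}$ without error, where the reduction of [1] with the same subroutine gives $\phi^6$ and may fail. The degree of the accompanying polynomial in the input length depends on $\eta$.

In view of [18], the main contribution lies in the weaker noise and the tight exponent, and less in polynomial time under independent continuous noise. Section 3.3 shows how Corollary 7 of [1], which allows unbounded coefficients, follows from our results.

The proof in [1] bounds the smallest gap between Pareto optima from below. Under discrete noise this gap can be exponentially small with high probability, so we take another route. We allow rounding to destroy Pareto optima, and recover each of them by deleting a set of variables that hits all its competitors. If this set is minimal, each of its elements takes part in a near-tie of its own, which makes large sets unlikely.

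Several ingredients have predecessors. Exposing one variable last is the argument of [14] and [5]. That several near-ties cost a higher power of a small probability is used in [18], and describing a Pareto optimum by a box and a few indices is central to [13] and [8]. Hitting sets in which every element has a private witness are standard in hypergraph dualization [15].

## 2 Smoothed Analysis of Multicriteria Problems

An instance of a problem $\Pi$ specifies a set $E$ of $m\ge2$ elements and a nonempty family $\mathcal S\subseteq2^E$ of solutions. We identify sets with their incidence vectors. There are $d\ge1$ linear criteria, given by a matrix $V\in[0,1]^{d\times E}$ with columns $V_e$. There may be one further criterion $w:\mathcal S\to\mathbb Q$, which is arbitrary and is not perturbed. We put $D=d+1$ if $w$ is present. Otherwise we put $D=d$ and $w\equiv0$.

The number $d$ is a constant. Inequalities between vectors, including strict ones, hold in every coordinate, and $\mathbf 1$ is the all-ones vector. Logarithms have base 2.

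Let $n\ge m$ bound the input length. For all algorithmic statements we assume that membership in $\mathcal S$ and the value of $w$ can be computed in time $\mathrm{poly}(n)$. By $\mathcal A$ we denote an algorithm that, given the instance and a matrix $M\in\{0,\dots,W\}^{d\times E}$, computes the Pareto curve of $(M,w)$ in time $T(n,W)$. It need not return any solutions. We call $\mathcal A$ *pseudopolynomial* if $T$ is a polynomial. When $w$ is absent, an FPTAS for the Pareto curve [16], run with accuracy $1/(mW+1)$, provides such an algorithm.

### 2.1 Probabilistic Input Model

A *scalarization* is a non-decreasing function $h:\mathbb R^d\to\mathbb R$ with $h(v+s\mathbf 1)=h(v)+s$ for all $v$ and $s$. Such functions are also known as topical functions, and they are 1-Lipschitz in the maximum norm. Every function $v\mapsto v_j+c$ is a scalarization, and so are finite minima and maxima of scalarizations.

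**Definition 1** *A random matrix $V$ is $(\varepsilon,\rho)$-spread if the following holds for every $e\in E$ and almost every outcome of the columns other than $V_e$. Conditioned on this outcome, every scalarization $h$ satisfies*
$$\mathbf{Pr}[0<h(V_e)<\varepsilon]\le\rho .$$
*For $\phi\ge1$, the matrix is $\phi$-spread if it is $(\varepsilon,\phi\varepsilon)$-spread for every $\varepsilon>0$.*

The definition requires neither independence nor a density. It includes the usual model as well as noise shared by all criteria.

**Lemma 2**

*(a) If the entries of $V$ are independent and have densities at most $\phi$, then $V$ is $d\phi$-spread.*

*(b) Let $V_e=a_e+\xi_e\beta_e$ with fixed vectors $a_e$ and $\beta_e\ge\mathbf 1$ and independent real random variables $\xi_e$. If each $\xi_e$ lies in any given open interval of length $\varepsilon$ with probability at most $\rho$, then $V$ is $(\varepsilon,\rho)$-spread.*

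PROOF. (a) If $0<h(V_e)<\varepsilon$, then $h(V_e-\varepsilon\mathbf 1)<0$. Lower the coordinates of $V_e$ by $\varepsilon$ one after another. In some step $j$, the value of $h$ changes from positive to nonpositive. Fix $j$ and all entries except the $j$-th. By monotonicity, any two values of that entry for which the change occurs in step $j$ differ by less than $\varepsilon$. So each $j$ contributes probability at most $\phi\varepsilon$.

(b) The function $\psi(s)=h(a_e+s\beta_e)$ is continuous and satisfies $\psi(s')-\psi(s)\ge s'-s$ for $s'\ge s$. Hence $\psi^{-1}((0,\varepsilon))$ is an open interval of length at most $\varepsilon$. □

In this section, comparing two solutions in one criterion counts as one step. If the entries of $V$ are rationals whose lengths are included in $n$, such a step takes time $\mathrm{poly}(n)$. For $\phi$-spread inputs we assume, as in [1], that the entries are read bit by bit. We account for those bits in Section 3.1.

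### 2.2 Generating the Pareto Set

Fix $0<\varepsilon\le1$ and put
$$b=\lceil\log(3m/\varepsilon)\rceil,\qquad g=2^b+1,\qquad W=m2^b+1 .$$
For a nonnegative random variable $X$, we write $\|X\|_q=\mathbf E[X^q]^{1/q}$.

**Theorem 3** *There is an algorithm, deterministic apart from its calls to $\mathcal A$, that computes a reduced Pareto set of $(V,w)$ for every $V\in[0,1]^{d\times E}$ in time*
$$N\cdot\mathrm{poly}(n,b)\cdot\bigl(T(n,W)+g^{D-1}\bigr).$$
*Here $N\ge1$ is determined by the input and $\varepsilon$, and the Pareto curve has at most $Ng^d$ points. If $V$ is $(\varepsilon,\rho)$-spread, then for every $q\ge1$,*
$$\|N\|_q\le1+m\,g^{d/q}\bigl(1+(2\rho)^{1/q}\bigr)^{m-1}.\tag{1}$$

The bound $Ng^d$ and inequality (1) do not use any computational assumption. Taking $q=1$ gives the following.

**Corollary 4** *Let $V\in[0,1]^{d\times E}$ be $(\varepsilon,\rho)$-spread. For every $\mathcal S$ and every real-valued $w$, the expected size of the Pareto curve is at most $\mathrm{poly}(m,1/\varepsilon)\exp(2\rho m)$. Given a pseudopolynomial algorithm $\mathcal A$, a reduced Pareto set can be computed without error in expected time $\mathrm{poly}(n,1/\varepsilon)\exp(2\rho m)$.*

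One pass over the output then minimizes any non-decreasing $f$ whose values can be compared efficiently, even if $f$ is chosen after the noise is known.

We first describe the sets of elements that the algorithm deletes and show how to find them. Their number is estimated in Section 2.3.

Let $\delta=2^{-b}$, and let $U=\lfloor V/\delta\rfloor$ be rounded entrywise. Then $3m\delta\le\varepsilon$, and every $y\subseteq E$ satisfies
$$\delta\,Uy\le Vy<\delta\,(Uy+m\mathbf 1).\tag{2}$$
We use the grid $G=\{0,m,2m,\dots,m2^b\}^d$, which has $g^d$ points. For a nonnegative integer matrix $M$ and $t\in\mathbb Z^d$, let
$$\mu(M,t)=\min\{w(y):y\in\mathcal S,\ My\le t\},$$
with $\min\emptyset=\infty$. For $t\in G$ define
$$\tau(t)=\mu(U,t-2m\mathbf 1),\qquad \mathcal C_t=\{y\in\mathcal S:Uy\le t,\ w(y)<\tau(t)\}.$$
The members of $\mathcal C_t$ are the *candidates* at $t$. They meet the budget $t$ and have a smaller value of $w$ than every solution that meets it with a margin of $2m$. We use the following terms.

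- A grid point $t$ is *live* if $\mathcal C_t\ne\emptyset$, that is, if $\mu(U,t)<\tau(t)$.
- An element $e$ is *light* if some entry of $U_e$ is smaller than $2m$.
- For $e\in I\subseteq E$, a *private candidate* of $e$ at $t$ is a solution $y\in\mathcal C_t$ with $y\cap I=\{e\}$.
- The set $I$ is *critical at $t$* if each of its elements is light or has a private candidate at $t$.

Let $\mathcal I$ be the family of sets that are critical at some live point, and let $N=|\mathcal I|$. A subset of a critical set is critical at the same point, so $\mathcal I$ is closed under taking subsets.

**Lemma 5** *Every point of the Pareto curve of $(V,w)$ is attained by a solution $x$ with the following property. For some live $t$ and some $I\in\mathcal I$, the solution $x$ is the unique minimizer of $w$ on*
$$\{y\in\mathcal S:\ y\cap I=\emptyset,\ Uy\le t\}.\tag{3}$$

PROOF. Among the solutions attaining the point, let $x$ be minimal under inclusion. Obtain $t\in G$ by rounding the coordinates of $Ux$ up to multiples of $m$. If $z\in\mathcal S$ satisfies $Uz\le t-2m\mathbf 1$, then by (2),
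$$Vz<\delta(t-m\mathbf 1)<\delta\,Ux\le Vx .$$
Since $z$ does not dominate $x$, we have $w(z)>w(x)$. Hence $w(x)<\tau(t)$, so $x\in\mathcal C_t$ and $t$ is live.

Consider the competitors
$$\mathcal R=\{y\in\mathcal S\setminus\{x\}:\ Uy\le t,\ w(y)\le w(x)\}\subseteq\mathcal C_t .$$
No $y\in\mathcal R$ is a subset of $x$. Otherwise $Vy\le Vx$, because $V$ is nonnegative. Then $y$ would attain the same Pareto point as $x$, contrary to the minimality of $x$.

Thus $E\setminus x$ meets every member of $\mathcal R$. Let $I\subseteq E\setminus x$ be inclusion-minimal with this property. For each $e\in I$, minimality gives a solution $y\in\mathcal R$ with $y\cap I=\{e\}$. So $I$ is critical at $t$. The set (3) contains $x$ and no member of $\mathcal R$, which proves the claim. □

In particular, $N\ge1$ and the curve has at most $Ng^d$ points.

We simulate deletions by large coefficients. Let $U^I$ be the matrix $U$ with every column in $I$ replaced by $W\mathbf 1$. As $W$ exceeds every grid coordinate, $\mu(U^I,t)$ is the minimum of $w$ on (3). Define
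$$x(I,t)=\{e\in E\setminus I:\ \mu(U^{I\cup\{e\}},t)>\mu(U^I,t)\}.$$
If $w$ has a unique minimizer on (3), then deleting $e$ raises the minimum exactly when $e$ belongs to that minimizer. In this case the minimizer is $x(I,t)$.

**Lemma 6** *There are $O(g^{D-1})$ live points. The family $\mathcal I$ and the sets $x(I,t)$, for all $I\in\mathcal I$ and all live $t$, can be computed within the time bound of Theorem 3.*

PROOF. *Evaluating $\mu$.* Let $M$ have entries in $\{0,\dots,W\}$. Call $\mathcal A$ on $M$, and discard the points of the curve in which one of the $d$ linear criteria exceeds $m2^b$.

Suppose that $w$ is present. Round the linear criteria of each remaining point up to $G$, store the least value of $w$ at each grid point, and take prefix minima along each axis. This tabulates $\mu(M,\cdot)$ on $G$. At points with a negative coordinate its value is $\infty$. The live points, of which there are at most $g^d=g^{D-1}$, can be read from the table for $U$.

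Suppose that $w$ is absent, so that $\mu$ takes only the values $0$ and $\infty$. In the same way, tabulate the least possible $d$-th criterion for each grid budget on the first $d-1$ criteria. This table has $g^{d-1}=g^{D-1}$ entries, and one lookup gives $\mu(M,t)$. A point $t$ is live exactly if $\mu(U,t)=0$ and $\mu(U,t-2m\mathbf 1)=\infty$. By monotonicity, each line in direction $\mathbf 1$ contains at most two live points, which binary search finds. At most $dg^{d-1}$ such lines meet $G$, since the lowest grid point on each has a zero coordinate.

In both cases, time $\mathrm{poly}(n,b)(T(n,W)+g^{D-1})$ suffices to obtain $\mu(M,t)$ and $\mu(M,t-2m\mathbf 1)$ for all live $t$.

*Testing a set.* Let $e\in I$ not be light. Obtain $U^{I,e}$ from $U^{I\setminus\{e\}}$ by subtracting $2m\mathbf 1$ from column $e$. This matrix is nonnegative. We claim that $e$ has a private candidate at $t$ if and only if
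$$\mu(U^{I,e},t-2m\mathbf 1)<\tau(t).\tag{4}$$
A private candidate $y$ satisfies $U^{I,e}y=Uy-2m\mathbf 1\le t-2m\mathbf 1$ and $w(y)<\tau(t)$, which gives (4). Conversely, suppose that (4) holds, and let $y$ attain the minimum. Then $y$ avoids $I\setminus\{e\}$. If it also avoided $e$, we would have $Uy\le t-2m\mathbf 1$ and therefore $w(y)\ge\tau(t)$. So $e\in y$ and $Uy\le t$, and $y$ is a private candidate. Consequently, at most $m$ calls to $\mathcal A$ decide whether $I\in\mathcal I$.

*Enumerating the sets.* Order $E$ and start from $\emptyset\in\mathcal I$. For each set $I\in\mathcal I$ that is found, test $I\cup\{e\}$ for all $e$ that come after every element of $I$. Since $\mathcal I$ is closed under subsets, this finds all of $\mathcal I$. At most $mN$ sets are tested, none of them twice. For each $I\in\mathcal I$, at most $m+1$ further calls give $x(I,t)$ for all live $t$. The total number of calls is $O(m^2N)$. □

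### 2.3 Estimating the Number of Critical Sets

We want to gain a small factor for each element of a critical set. The difficulty is that $\tau(t)$ depends on all columns of $V$. We therefore give up one element and use it to define a threshold that does not depend on the columns of the other elements of the set.

**Lemma 7** *Let $V$ be $(\varepsilon,\rho)$-spread. For every $t\in G$ and every $I\subseteq E$ of size $k\ge1$,*
$$\mathbf{Pr}[I\text{ is critical at }t]\le k(2\rho)^{k-1}.$$

PROOF. For $e\in I$ let
$$\theta_e=\min\{w(y):y\in\mathcal S,\ y\cap I=\{e\},\ Uy\le t\}.$$
Then $e$ has a private candidate exactly if $\theta_e<\tau(t)$.

Fix $e^*\in I$ and let $J=I\setminus\{e^*\}$. For $e\in J$ put
$$Y_e=\{y\in\mathcal S:\ y\cap I=\{e\},\ w(y)\le\theta_{e^*}\}.$$
If $Y_e\ne\emptyset$, define the scalarization
$$h_e(v)=2m\delta+\min_{y\in Y_e}\ \max_{1\le j\le d}\bigl(v+V(y\setminus\{e\})-\delta t\bigr)_j .$$
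The number $\theta_{e^*}$, the sets $Y_e$, and the functions $h_e$ are all determined by the columns outside $J$. Let $\mathcal B(e^*,e)$ be the event that $e$ is light, or that $Y_e\neq\emptyset$ and $0<h_e(V_e)<\varepsilon$.

If $e$ is light, then the scalarization $v\mapsto m\delta+\min_jv_j$ takes a value in $[m\delta,3m\delta)\subseteq(0,\varepsilon)$ at $V_e$. Two applications of Definition 1 show that $\mathcal B(e^*,e)$ has probability at most $2\rho$ conditioned on all columns other than $V_e$. These columns determine the events $\mathcal B(e^*,e')$ for all $e'\in J\setminus\{e\}$. Removing the events one at a time, we obtain
$$\mathbf{Pr}\Bigl[\bigcap_{e\in J}\mathcal B(e^*,e)\Bigr]\le(2\rho)^{k-1}.\tag{5}$$

It remains to show that, whenever $I$ is critical at $t$, the event in (5) occurs for some $e^*$. If no element of $I$ has a private candidate, then all elements are light and any $e^*$ will do. Otherwise, among the elements with a private candidate, choose $e^*$ with $\theta_{e^*}$ largest. Every $e\in J$ that is not light then satisfies
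$$\theta_e\le\theta_{e^*}<\tau(t).$$
A solution $y$ attaining $\theta_e$ belongs to $Y_e$ and satisfies $Vy<\delta(t+m\mathbf 1)$ by (2). Hence $h_e(V_e)<3m\delta\le\varepsilon$.

On the other hand, every $y\in Y_e$ has $w(y)<\tau(t)$. By the definition of $\tau(t)$, it has a coordinate $j$ with $(Uy)_j>t_j-2m$, and so $(Vy-\delta t)_j>-2m\delta$. Hence $h_e(V_e)>0$, and $\mathcal B(e^*,e)$ occurs.

A union bound over the $k$ choices of $e^*$ completes the proof. □

PROOF of Theorem 3. Compute the sets $x(I,t)$ by Lemma 6 and keep those that belong to $\mathcal S$. By Lemma 5, this list contains a solution for every Pareto point. Removing dominated solutions and repeated value vectors therefore leaves a reduced Pareto set.

The undominated vectors among $L$ given vectors in fixed dimension can be found with $L\cdot\mathrm{polylog}\,L$ comparisons and other steps [11]. Here $L=O(Ng^{D-1})$ and $N\le2^m$, so $\log L=O(m+b)$. This proves the time bound.

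By Lemma 7, a fixed set of size $k\ge1$ lies in $\mathcal I$ with probability at most $g^dk(2\rho)^{k-1}$. Write $N$ as a sum of indicator variables. Minkowski's inequality gives
$$\|N\|_q\le1+\sum_{k=1}^m\binom mk\bigl(g^dk(2\rho)^{k-1}\bigr)^{1/q}\le1+g^{d/q}\sum_{k=1}^m\binom mk\,k\,(2\rho)^{(k-1)/q}.$$
The last sum equals $m(1+(2\rho)^{1/q})^{m-1}$, which proves (1). □

## 3 The Dependence on the Density Bound

For $\phi$-spread inputs we are free to choose $\varepsilon$. We will use a precision of only $\log\phi+O(\log m)$ bits in all calls to $\mathcal A$. Throughout this section, the algorithms are given $\phi$, and running times include the cost of reading the bits of $V$.

### 3.1 A Reduction that Preserves the Exponent

**Theorem 8** *Suppose that $T(n,W)\le\mathrm{poly}(n)W^\alpha$ with $\alpha\ge D-1$. Fix $\eta>0$ and $r\ge1$. On $\phi$-spread inputs $V\in[0,1]^{d\times E}$, the Pareto set can be computed without error in a time $X$ that satisfies*
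$$\|X\|_r\le\mathrm{poly}(n)\,\phi^{\alpha+\eta}.$$
*The polynomial may depend on $d$, $\alpha$, $\eta$, and $r$.*

PROOF. Let $q=\lceil\max\{2r,2d/\eta\}\rceil$. Apply Theorem 3 with $\varepsilon=1/(2\phi m^q)$ and $\rho=\phi\varepsilon$. Then
$$(2\rho)^{1/q}=1/m,\qquad g\le13\phi m^{q+1},\qquad W\le13\phi m^{q+2}.$$
It follows that $T(n,W)+g^{D-1}\le\mathrm{poly}(n)\phi^\alpha$. By (1),
$$\|N\|_{2r}\le\|N\|_q\le1+3m\,g^{d/q}\le\mathrm{poly}(m)\,\phi^{\eta/2}.$$

Only the final comparisons read more than $b$ bits of an entry. Let $\Delta$ be the minimum of $|(Vx-Vy)_j|$ over all $j$ and all distinct $x,y\subseteq E$. For fixed $x,y,j$, condition on all columns except one in the symmetric difference of $x$ and $y$. Definition 1, applied to a function $v\mapsto v_j+c$, gives $\mathbf{Pr}[|(Vx-Vy)_j|<\gamma]\le2\phi\gamma$. Therefore
$$\mathbf{Pr}[\Delta<\gamma]\le2d\,4^m\phi\gamma .$$
In particular, distinct solutions almost surely have distinct values, so the reduced Pareto set is the whole Pareto set.

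Identical solutions are recognized as sets. Any other comparison needs $O(\Lambda)$ bits per entry, where $\Lambda=\log(2m/\Delta)\ge1$. The tail bound gives $\|\Lambda\|_s=O(m+\log\phi)$ for every fixed $s$. By the Cauchy–Schwarz inequality,
$$\|X\|_r\le\|N\|_{2r}\cdot\|\mathrm{poly}(n,b,\Lambda)\|_{2r}\cdot\phi^\alpha\le\mathrm{poly}(n,\log\phi)\,\phi^{\alpha+\eta/2}.$$
The logarithmic factors are $O(\phi^{\eta/2})$. □

For no problem can this exponent be improved without also improving the worst-case algorithm. The converse direction below is the perturbation argument of Beier and Vöcking [5], applied to Pareto curves.

**Theorem 9** *For every problem $\Pi$ as in Section 2 and every $\alpha\ge D-1$, the following are equivalent.*

*(i) For every $\eta>0$, a Las Vegas algorithm computes the Pareto curve for all matrices with entries in $\{0,\dots,W\}$ in expected time $\mathrm{poly}(n)W^{\alpha+\eta}$.*

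*(ii) For every $\eta>0$, a Las Vegas algorithm computes the Pareto set for all $\phi$-spread inputs in $[0,1]^{d\times E}$ in expected time $\mathrm{poly}(n)\phi^{\alpha+\eta}$.*

*(iii) The conclusion of (ii) holds for inputs whose entries are independent and uniform on subintervals of $[0,1]$ of length $1/\phi$.*

PROOF. The sequence of calls made by our algorithm does not depend on the coins of a Las Vegas subroutine. So we may condition on $V$ and replace the time of each call by its expectation. The proof of Theorem 8 with $r=1$ then shows that (i) implies (ii). By Lemma 2(a), (ii) implies (iii).

Assume (iii), and let an integer matrix $M$ with entries at most $W$ be given. Let $W'\ge W+1$ and $m'\ge m$ be the least powers of two with these properties. Put $V=(M+\Xi)/W'$, where the entries of $\Xi$ are independent and uniform on $[0,1/m')$. This is an input as in (iii) with $\phi=m'W'=O(mW)$, and its bits can be generated on demand.

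Let $x$ be Pareto optimal for $(M,w)$. Some $y$ in the Pareto set of $(V,w)$ satisfies $Vy\le Vx$ and $w(y)\le w(x)$. Then $My\le Mx+\Xi x<Mx+\mathbf 1$, so $My\le Mx$ by integrality. Thus $y$ attains the same point of $(M,w)$ as $x$. Evaluating the output under $(M,w)$ and discarding dominated points proves (i). □

### 3.2 Trees, Paths, and Matchings

**Corollary 10** *Let all $d\ge2$ criteria be given by a $\phi$-spread matrix in $[0,1]^{d\times E}$, and fix $\eta>0$. The Pareto set can be computed*

- *for Spanning Tree, deterministically in expected time $\mathrm{poly}(n)\phi^{d+\eta}$;*
- *for Shortest Path, deterministically in expected time $\mathrm{poly}(n)\phi^{d-1+\eta}$;*
- *for Perfect Matching, with error probability at most $p$ in expected time $\mathrm{poly}(n,\log(1/p))\phi^{d+\eta}$.*

PROOF. We use standard subroutines (see [2,9,14]) and check their exponents. Factors $\mathrm{polylog}\,W$ are absorbed into $\eta$. Encode column $e$ of $M$ as $\kappa_e=\sum_jM_{je}(mW+1)^{j-1}$. Then $\kappa(y)=\sum_{e\in y}\kappa_e$ determines $My$ and is smaller than $(mW+1)^d$.

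By the matrix-tree theorem, the polynomial $\sum_yZ^{\kappa(y)}$, summed over all spanning trees, is a determinant. Evaluate it without divisions [6], modulo $2^{m+1}$ and $Z^{(mW+1)^d}$, using fast polynomial multiplication. This gives all attainable vectors, and hence the curve, in time $\mathrm{poly}(n,\log W)W^d$.

For paths, run the Bellman–Ford algorithm on states consisting of a vertex and values up to $mW$ of the first $d-1$ criteria, and minimize the last criterion. Since the coefficients are nonnegative, walks and paths have the same Pareto curve. The time is $\mathrm{poly}(n,\log W)W^{d-1}$. Theorem 8 now gives the first two claims.

For matchings, take the Pfaffian of the Tutte matrix in which edge $e$ contributes $z_eZ^{\kappa_e}$. The coefficient of $Z^k$ is a polynomial of degree at most $m$ in the $z_e$. It is nonzero exactly if some perfect matching $y$ has $\kappa(y)=k$, and there are at most $2^m$ such $k$. Substitute independent random $\ell$-bit integers for the $z_e$. By the Schwartz–Zippel lemma, all nonzero coefficients remain nonzero with probability at least $1-m2^{m-\ell}$. A division-free Pfaffian algorithm [12] takes time $\mathrm{poly}(n,\ell,\log W)W^d$.

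Any run of our algorithm, even with wrong answers, makes at most $(2m+2)2^m$ calls. With $\ell=O(m+\log(1/p))$, the probability that any call errs is therefore at most $p2^{-m}$, for every $V$. A run with an error obeys the time bound of Theorem 3 with $2^m$ in place of $N$. Such runs thus add at most $1$ to the factor $N$ in expectation, and the proof of Theorem 8 applies. □

Our lower bounds all use *pair instances*. Here $E$ consists of $m/2$ pairs $\{e_i,e_i'\}$, and a solution chooses one element from each pair. The spanning trees and the end-to-end paths of a path with doubled edges have this form. So do the perfect matchings of a disjoint union of doubled edges.

Let $\mathbf u_j$ be the $j$-th unit vector. For every $j<d$ and $0\le i<\ell$, take a pair with columns $2^i\mathbf u_j$ and $2^i\mathbf u_d$. The $2^{\ell(d-1)}$ solutions have distinct value vectors with the same coordinate sum, so all are Pareto optimal. By the proof of Theorem 9, they remain so after a perturbation with $\phi=O(\ell2^\ell)$. Hence none of the three problems admits an exponent below $d-1$.

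### 3.3 Unbounded Coefficients

In [1], the $2m$ coefficients are independent and nonnegative, with densities at most $\phi$ and expectations at most $1$. They need not be bounded. Given $p\in(0,1)$, let $R$ be the least power of two with $R\ge4m/p$. By Markov's inequality, some coefficient exceeds $R$ with probability at most $p/2$.

Conditioned on the opposite event, the entries of $V/R$ are independent, lie in $[0,1]$, and have densities at most $2R\phi$. Apply Lemma 2(a) and Theorem 8, and stop after $2/p$ times the bound on the expected running time. This takes time $\mathrm{poly}(n,\phi,1/p)$ and fails with probability at most $p$. We recover Corollary 7 of [1], with the added guarantee that every failure is detected.

The subroutine assumed in [1] returns solutions as well as values. With such a subroutine the feasibility test is not needed, because the tables in Lemma 6 can store a minimizer of (3), which then replaces $x(I,t)$.

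## 4 How Much Noise Is Needed

We now show that the dependence on $\rho$ in Corollary 4 is tight up to the constant in the exponent. We then show that the spread condition covers every fixed linear image of uniform noise for which a polynomial bound is possible.

### 4.1 The Number of Values

**Theorem 11** *Let $d\ge2$, $K\ge1$, and $0<\sigma\le1/2$. Let*
$$V_e=a_e+\frac{\sigma\xi_e}{K}\,\mathbf 1,$$
*where the $a_e\in[0,1/2]^d$ are arbitrary and the $\xi_e$ are independent and uniform on $\{0,\dots,K-1\}$. Assume that $\sigma$ and the $a_e$ are rational and that $n$ includes the length of $V$.*

*(a) Given a pseudopolynomial algorithm $\mathcal A$, a reduced Pareto set can be computed without error in expected time $\mathrm{poly}(n,1/\sigma)\exp(2m/K)$.*

*(b) For every even $m$ there is a pair instance, with $w$ absent, whose Pareto curve has expected size at least $2^{m/(2K)}$.*

For inverse-polynomial $\sigma$, a polynomial bound on all instances therefore holds exactly when $K=\Omega(m/\log m)$. This amounts to $\log m-\log\log m+O(1)$ random bits per element, whatever the constant number of criteria.

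PROOF. (a) If $K\le m$, then $V$ is $(\sigma/K,1/K)$-spread by Lemma 2(b). If $K>m$, an open interval of length $\sigma/m$ contains at most $\lceil K/m\rceil$ values of the noise, so $V$ is $(\sigma/m,2/m)$-spread. In both cases Corollary 4 gives the bound.

(b) Put $a_{e_i}=2^{-i}\mathbf u_1$ and $a_{e_i'}=2^{-i}\mathbf u_2$ for $1\le i\le m/2$. Let $H$ be the number of pairs with $\xi_{e_i}=\xi_{e_i'}$. A solution minimizes the sum of the first two criteria exactly if it chooses an element of least noise from every pair. There are $2^H$ such solutions. Their first criteria are distinct, because the numbers $2^{-i}$ have distinct subset sums.

A solution dominating one of them would also minimize this sum and would have the same first criterion, which is impossible. So all $2^H$ solutions are Pareto optimal. Each pair is tied independently with probability $1/K$, and hence
$$\mathbf E[2^H]=(1+1/K)^{m/2}\ge2^{m/(2K)} .\qquad\square$$

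### 4.2 The Directions of the Noise

Fix $D\ge2$ and a matrix $B\in\mathbb R^{D\times\ell}$. Consider $D$ linear criteria with columns
$$c_e=a_e+B\xi_e,$$
where the $\xi_e$ are independent and uniform on $[0,\sigma]^\ell$, with $0<\sigma\le1$. The adversary chooses the $a_e$ subject to $c_e\in[0,1]^D$ for all outcomes. The identity matrix gives independent noise, and a single all-ones column gives shared noise. Call $B$ *degenerate* if $\lambda^{\mathsf T}B=0$ for some $\lambda\ge0$ with at least two positive entries.

**Theorem 12**

*(a) If $B$ is not degenerate, then it has at most one zero row, and the coefficients of the other criteria form an $O(1/\sigma)$-spread matrix. The constant depends only on $B$. For every $\mathcal S$, the Pareto curve has expected size $\mathrm{poly}(m,1/\sigma)$.*

*(b) If $B$ is degenerate, then for all sufficiently small $\sigma$ and all even $m$ there is a pair instance whose Pareto curve almost surely has $2^{m/2}$ points.*

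In case (a), the criterion of the zero row, if there is one, plays the role of $w$. Theorem 8 then applies whenever the corresponding subroutine $\mathcal A$ is available.

PROOF. (a) Two zero rows would make $B$ degenerate. Remove the zero row, if any, and call the result $B'$. No nonzero $\lambda\ge0$ satisfies $\lambda^{\mathsf T}B'=0$. By Gordan's theorem of the alternative, there is a vector $z$ with $B'z>0$. Scale it so that $B'z\ge\mathbf 1$.

Let $h$ be a scalarization, and let $a'_e$ be $a_e$ restricted to the rows of $B'$. The function $s\mapsto h(a_e'+B'(\xi+sz))$ increases at rate at least $1$. Hence the set
$$\{\xi\in[0,\sigma]^\ell:\ 0<h(a'_e+B'\xi)<\varepsilon\}$$
meets each line in direction $z$ in a segment of length at most $\varepsilon\|z\|_2$. The projection of the cube along $z$ has $(\ell-1)$-dimensional volume $\sigma^{\ell-1}\|z\|_1/\|z\|_2$. By Fubini's theorem, the set has probability at most $\varepsilon\|z\|_1/\sigma$. The matrix is therefore $\phi$-spread with $\phi=\max\{1,\|z\|_1/\sigma\}$. Corollary 4 with $\varepsilon=1/(m\phi)$ gives the size bound.

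(b) Let $\lambda$ witness degeneracy. After reordering and scaling, we may assume $0<\lambda_1,\lambda_2\le1/4$. Let $\sigma$ be so small that $\|B\xi\|_\infty\le1/4$ on the cube, and put
$$a_{e_i}=\tfrac12\mathbf 1,\qquad a_{e_i'}=\tfrac12\mathbf 1+2^{-i}(\lambda_2\mathbf u_1-\lambda_1\mathbf u_2).$$
All columns lie in $[0,1]^D$ and have the same inner product with $\lambda$. Hence all solutions have the same $\lambda$-weighted sum of criteria. If one solution dominates another, they must agree in every criterion $j$ with $\lambda_j>0$, and in particular in the first.

But distinct solutions almost surely differ in the first criterion. If the first row of $B$ is nonzero, their difference has a continuous distribution. If that row is zero, their difference is $\lambda_2$ times a nonzero signed sum of distinct powers of two. So all $2^{m/2}$ solutions are Pareto optimal and have distinct values. □

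## 5 Conclusions

We have shown that, for a constant number of criteria with bounded nonnegative coefficients, a pseudopolynomial algorithm for the Pareto curve yields the exact Pareto set in expected polynomial time under shared and discrete noise. The number of noise values we need is optimal up to a constant factor. Under continuous noise, our reduction preserves every exponent $\alpha\ge D-1$ up to an arbitrarily small loss.

Several questions remain. For Spanning Tree and Perfect Matching, our exponent $d+\eta$ of $\phi$ does not match the lower bound $d-1$. By Theorem 9, closing this gap for trees is purely a question about worst-case pseudopolynomial algorithms. We do not know whether the factor $\phi^\eta$ can be removed. Finally, Definition 1 requires every element to carry noise in all but one fixed criterion. It would be interesting to extend the method to the zero-preserving perturbations of [8], which do not satisfy this condition.
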